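# LP-SparseMAP at Local Cost: Near-Linear MAP Complexity for Every Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

LP-SparseMAP turns a factor graph into a sparse differentiable layer, accessing each factor through a maximum a posteriori (MAP) oracle. Its forward pass is known to reach accuracy $\epsilon$ in $O(1/\epsilon)$ iterations, each solving a quadratic subproblem at every factor. General high-accuracy methods replace $1/\epsilon$ by $\log(1/\epsilon)$, but their bounds on the calls to the busiest factor grow polynomially with the graph. We remove this growth. We give a deterministic forward pass in which every factor $f$, covering $d_f$ variables, receives only $O(d_f\log(m\Lambda^\star/\epsilon))$ MAP calls. Here $m=\sum_f d_f$, and $\Lambda^\star$ bounds an optimal multiplier. Up to the logarithm, this many calls are needed even when the factor is alone. A parallel variant keeps the bound up to logarithmic factors. On $n$ factors of size $\bar d$, it uses $\widetilde O(\min\{n\bar d,\sqrt n\,\bar d^{\,2}\})$ iterations, with at most one MAP call per factor in each. Both results extend to decomposable nonsmooth convex minimization.

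## 1 Introduction

Structured layers let a neural network reason about trees, alignments and logical constraints. LP-SparseMAP (Niculae & Martins, 2020) builds such a layer from overlapping factors, each of which only has to find its highest-scoring structure. These MAP calls run combinatorial algorithms, so their number is a natural measure of cost.

Niculae & Martins (2020, Proposition 2) show that ADMM reaches dual suboptimality $\epsilon$ after solving the SparseMAP subproblem of each factor $O(1/\epsilon)$ times. Later work on decomposable convex optimization gives better bounds at high accuracy. Applied to the dual problem, the method of Dong et al. (2022) makes $\widetilde O(m)$ calls in total, where $m=\sum_f d_f$. Ghadiri et al. (2024) extend this to any one weighted total, with weights fixed in advance.

Dong et al. suggest, as intuition, that each component receives $\widetilde O(d_f)$ calls. Neither theorem gives this, and both allow all calls to be sequential. We obtain the following.

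- We prove that **every factor simultaneously** needs only $O(d_f)$ MAP calls times one logarithm. The rest of the graph enters only through that logarithm.
- We reduce the number of **iterations** to grow as the square root of the number of factors, while keeping the per-factor bound up to logarithms.
- For rational scores, we recover the exact solution needed by the backward pass.
- We give a lower bound that matches the per-factor bound up to the logarithm, and extend both algorithms to general convex sums.

| Method | Iterations | Calls to busiest factor | Total calls |
|---|---|---|---|
| ADMM (Niculae & Martins) | $1/\epsilon$ | $1/\epsilon$ | $n/\epsilon$ |
| Accelerated dual methods | $1/\sqrt\epsilon$ | $1/\sqrt\epsilon$ | $n/\sqrt\epsilon$ |
| Cutting planes | $n\bar d$ | $n\bar d$ | $n^2\bar d$ |
| Interior point, sampled barriers | $\sqrt n\,\mathrm{poly}(\bar d)$ | $\sqrt n\,\mathrm{poly}(\bar d)$ | $n\bar d^{\,3.5}$ |
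| Dong et al.; Ghadiri et al. | $n\bar d$ | $n\bar d$ | $n\bar d$ |
| **Algorithm 1** | $n\bar d$ | $\bar d$ | $n\bar d$ |
| **Algorithm 2** | $\min\{n\bar d,\sqrt n\,\bar d^{\,2}\}$ | $\bar d$ | $n\bar d$ |

*Table 1. Upper bounds for $n$ factors of size $\bar d$, omitting logarithms. The first two rows count SparseMAP solves and hide instance-dependent constants. The others count MAP calls.*

## 2 Background

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The probability simplex is $\triangle$, and $e_i$ is a coordinate vector. Constants in our $O(\cdot)$ bounds are absolute.

### 2.2 LP-SparseMAP and its dual

Each factor $f\in\mathcal F$ covers $d_f\ge1$ of the $d$ variables, selected by a matrix $C_f$. Every variable is covered, so $d\le m=\sum_{f\in\mathcal F}d_f$. A factor has finitely many structures $y$. Each has an arbitrary real score $\theta_f(y)$ and a vector $\mathbf m_y\in[0,1]^{d_f}$; these vectors are the columns of $M_f$. LP-SparseMAP is the problem

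$$
\max_{\mu,p}\ \sum_{f\in\mathcal F}\langle\theta_f,p_f\rangle-\tfrac12\|\mu\|^2
\quad\text{subject to}\quad p_f\in\triangle,\quad C_f\mu=M_fp_f. \tag{1}
$$

We assume it is feasible, with value $V$ and solution $\mu^\star$. A **MAP call** at $\lambda_f$ returns the vector and score of a maximizer in

$$h_f(\lambda_f)=\max_y\ \theta_f(y)-\langle\lambda_f,\mathbf m_y\rangle .$$

We represent the regularizer by one *unary block* per variable. Its structures are the numbers $u\in[0,1]$, with vector $u$ and score $-u^2/2$, and its oracle is a clipping operation. A *block* is a factor or a unary block. Sums over $f$ range over all blocks unless stated otherwise. The dual of (1) is

$$
\min_{\lambda\in\mathcal V}\ G(\lambda)=\sum_f h_f(\lambda_f),
\qquad \mathcal V=\Big\{\lambda:\sum_f C_f^\top\lambda_f=0\Big\}. \tag{2}
$$

The KKT conditions of (1) give a $\lambda^\star\in\mathcal V$ with $G(\lambda^\star)=V$ and unary components $-\mu_j^\star$. Put $\Lambda^\star=1+\|\lambda^\star\|_\infty$.

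An **$\epsilon$-solution** consists of $\mu$, distributions $p_f$, and $\lambda\in\mathcal V$ such that

$$
G(\lambda)-V\le\epsilon,\qquad \|\mu-\mu^\star\|\le\epsilon,\qquad
\sum_{f\in\mathcal F}\|C_f\mu-M_fp_f\|_1\le\epsilon .
$$

It also yields suboptimality $\epsilon$ in the dual used by Niculae & Martins (App. A).

### 2.3 Cost model

An **iteration** solves one explicit convex program built from earlier oracle answers. It then makes at most one MAP call per factor, all in parallel. As in the analysis of ADMM, we take the subproblem to be solved exactly. Ours has polynomial size (§3.6).

## 3 Primal-dual LP-SparseMAP

Our main result is the following.

**Proposition 1.** *Let $\epsilon\in(0,1]$, $L=\log(4m\Lambda^\star/\epsilon)$ and $L'=L\log^2(2mL)$.*

*(a) A deterministic algorithm reaches an $\epsilon$-solution in $O(mL)$ iterations, making $O(d_fL)$ MAP calls to each factor $f$.*

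*(b) For any chosen $\mathcal F_0\subseteq\mathcal F$, a deterministic algorithm reaches an $\epsilon$-solution in*

$$
O\bigg(\Big[\sum_{f\in\mathcal F_0}d_f+\Big(\sum_{f\in\mathcal F\setminus\mathcal F_0}d_f^4\Big)^{1/2}\Big]L'\bigg)
$$

*iterations, making $O(d_fL')$ MAP calls to each factor $f$.*

*Neither algorithm needs to know $\Lambda^\star$.*

The set $\mathcal F_0$ is meant for a few coarse factors. Choosing $\mathcal F_0=\mathcal F$ or $\mathcal F_0=\varnothing$ gives the last row of Table 1.

### 3.1 Conic reformulation

Fix $\Lambda\ge1$. After one call per block, shift the scores so that $h_f(0)=0$. Let $k_f=d_f+2$ and $\bar m=\sum_fk_f\le6m$. Let $K_f\subset\mathbb R^{k_f}$ be the cone generated by

$$(1,\mathbf m_y,-\theta_f(y)/\Lambda)\qquad\text{and}\qquad(0,\pm e_i,1),$$

and let $K_f^*$ be its dual cone.

Given $b=(\tau,\lambda,\sigma)$, one MAP call either certifies $b\in K_f^*$ or finds a generator $a$ with $\langle a,b\rangle<0$. Indeed, generators of the second kind are checked directly. If they pass and $\sigma=0$, then $\lambda=0$, and any generator of the first kind decides. Otherwise we call the oracle at $\Lambda\lambda/\sigma$.

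Define the affine spaces

$$
\mathcal X=\{x:\ x_f=(1,\xi_f,c_f),\ \xi\in\mathcal V^\perp\},\qquad
\mathcal S=\{s:\ s_f=(\tau_f,\lambda_f,1),\ \lambda\in\mathcal V\}.
$$

Their direction spaces are orthogonal complements. On $\mathcal X\times\mathcal S$, the *gap* $g=\langle x,s\rangle=\sum_f(\tau_f+c_f)$ is affine. We maintain $x_f\in K_f$, as an explicit combination of generators, and $s_f\in K_f^*$. Hence each local gap $g_f=\langle x_f,s_f\rangle$ lies in $[0,g]$.

**Proposition 2.** *If $\Lambda\ge\Lambda^\star$, any such pair with $g\le\zeta:=\epsilon^2/(8\Lambda)$ yields an $\epsilon$-solution.*

The proof is in App. A. It remains to reach gap $\zeta$ within the bounds of Proposition 1, with $\log(\bar m/\zeta)$ in place of $L$. When $\Lambda^\star$ is unknown, we run with $\Lambda=1/\epsilon=2m,(2m)^2,(2m)^4,\dots$. The first run with sufficiently large parameters has $\log\Lambda\le2L$, and the cost bounds sum geometrically.

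### 3.2 Local models

We drop the block subscript in this subsection. Each block stores finite spanning sets of nonzero vectors $\mathcal A\subset K$ and $\mathcal B\subset K^*$. Define the set of $k\times k$ matrices

$$
\mathcal E_{\mathcal A}(x)=\Big\{\sum_{a\in\mathcal A}a\,u_a^\top:\ \|u_a\|\le p_a,\ \ \sum_{a\in\mathcal A}p_aa=x\Big\}.
$$

Each $P\in\mathcal E_{\mathcal A}(x)$ describes an ellipsoid $\{x+Pv:\|v\|\le1\}$ inside $\operatorname{cone}\mathcal A$. The pairs $(x,P)$ form a convex cone. The set $\mathcal E_{\mathcal A}(x)$ is closed under right multiplication by contractions. It grows when we enlarge $\mathcal A$ or add an element of $\operatorname{cone}\mathcal A$ to $x$.

We measure the room around $x$ by

$$\psi_{\mathcal A}(x)=\min\{-\log|\det P|:\ P\in\mathcal E_{\mathcal A}(x)\},$$

and define $\mathcal E_{\mathcal B}$ and $\psi_{\mathcal B}$ in the same way. For $P=\sum a u_a^\top\in\mathcal E_{\mathcal A}(x)$ and $Q=\sum b v_b^\top\in\mathcal E_{\mathcal B}(s)$, we have $P^\top Q=\sum\langle a,b\rangle u_av_b^\top$, with every $\langle a,b\rangle\ge0$. Therefore

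$$
\|P^\top Q\|\le\langle x,s\rangle,\qquad
\psi_{\mathcal A}(x)+\psi_{\mathcal B}(s)\ge-k\log\langle x,s\rangle. \tag{3}
$$

**Lemma 1.** *The function $\psi_{\mathcal A}$ is convex, finite exactly on the interior of $\operatorname{cone}\mathcal A$, and differentiable there. The vector $\hat s=-\nabla\psi_{\mathcal A}(x)$ is nonnegative on $\mathcal A$ and satisfies $\langle\hat s,x\rangle=k$. Suppose $P$ attains $\psi_{\mathcal A}(x)$, and $a_0\neq0$ satisfies*

$$\langle\hat s,a_0\rangle\le\tfrac12\|P^{-1}a_0\|.$$

*Then adding $a_0$ to $\mathcal A$ lowers $\psi_{\mathcal A}(x)$ by at least $1/64$.*

The proof is in App. B. The next lemma gives a test, requiring no oracle call, which guarantees that a call will make progress whatever it returns.

**Lemma 2.** *Let $P,Q$ attain $\psi_{\mathcal A}(x),\psi_{\mathcal B}(s)$, and put*

$$
\hat s=-\nabla\psi_{\mathcal A}(x),\quad \hat x=-\nabla\psi_{\mathcal B}(s),\quad
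\kappa=\langle\hat x,\hat s\rangle,\quad R=\|(P^\top Q)^{-1}\|.
$$

*If $\kappa<R/4$, one MAP call lets us lower $\psi_{\mathcal A}(x)+\psi_{\mathcal B}(s)$ by at least $1/64$.*

*Proof.* Choose singular vectors $u,v$ of length $1/2$ with $v^\top(P^\top Q)^{-1}u=-R/4$. Put $b=\hat s+P^{-\top}u$ and $\bar a=\hat x+Q^{-\top}v$. Negating both $u$ and $v$ if necessary makes the sum of the two cross terms in $\langle\bar a,b\rangle$ nonpositive. Thus $\langle\bar a,b\rangle\le\kappa-R/4<0$. Now test whether $b\in K^*$.

If we obtain a generator $a$ with $\langle a,b\rangle<0$, then $\langle\hat s,a\rangle<\frac12\|P^{-1}a\|$, and we add $a$ to $\mathcal A$. If $b\in K^*$, then $\langle\bar a,b\rangle<0$ gives $\langle\hat x,b\rangle<\frac12\|Q^{-1}b\|$, and we add $b$ to $\mathcal B$. Lemma 1 applies in both cases. ∎

**Initialization.** App. B constructs initial sets $\mathcal A,\mathcal B$ of size $O(d_f)$. For every $\Gamma_f\ge2d_f$, the points $x_f=(1,0,\Gamma_f)$ and $s_f=(\Gamma_f,0,1)$ admit $P\in\mathcal E_{\mathcal A}(x_f)$ and $Q\in\mathcal E_{\mathcal B}(s_f)$ with

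$$\|(P^\top Q)^{-1}\|\le16d_f^2/\Gamma_f. \tag{4}$$

### 3.3 Forward pass

Let $N_f$ count the updates of block $f$. To control all these counters at once, we place them inside the potential:

$$
\Phi(x,s)=tg+\sum_fZ_f,\qquad
Z_f=t^{-3}\exp\!\Big(\frac{\psi_{\mathcal A_f}(x_f)+\psi_{\mathcal B_f}(s_f)+N_f/64}{k_f}\Big).
$$

This function is convex on $\mathcal X\times\mathcal S$ and attains its minimum there (App. B).

> **Algorithm 1.** Start with $t=1$ and $N_f=0$. Repeat:
> 1. Minimize $\Phi$ over $\mathcal X\times\mathcal S$. Stop if $g\le\zeta$.
> 2. For every block with $\kappa_f<0$, apply Lemma 2 and increment $N_f$.
> 3. If there was no such block, set $t\leftarrow1.1\,t$.

*Proof of Proposition 1(a).* Taking $\Gamma_f=16d_f^2$ in (4) shows that the first minimum is at most $\Phi_0=33\bar m^2$. We claim that $\Phi$ never increases. This is clear in step 1. In step 2, Lemma 2 pays for the increment of $N_f$.

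For step 3, put $\omega_f=Z_f/k_f$. At the minimizer, $(ts_f-\omega_f\hat s_f)_f$ is orthogonal to the direction space of $\mathcal X$. Likewise, $(tx_f-\omega_f\hat x_f)_f$ is orthogonal to that of $\mathcal S$. The two vectors are therefore orthogonal to each other, which gives

$$tg=\sum_f\big(2\omega_fk_f-\omega_f^2\kappa_f/t\big). \tag{5}$$

If every $\kappa_f\ge0$, then $tg\le2\sum_fZ_f$. Step 3 changes $\Phi$ by

$$0.1\,tg-(1-1.1^{-3})\sum_fZ_f\le0,$$

proving the claim.

Thus $g\le\Phi_0/t$ throughout. Since $t$ increases only while $g>\zeta$, we always have $t\le1.1\,\Phi_0/\zeta$. Combining $Z_f\le\Phi_0$ with (3) gives

$$
\frac{N_f}{64}\le k_f\log(\Phi_0t^3)+k_f\log g_f\le2k_f\log(\Phi_0t).
$$

Hence $N_f=O(d_f\log(\bar m/\zeta))$ for every block. Every iteration but the last increments a counter or increases $t$, so there are $O(\bar m\log(\bar m/\zeta))$ iterations. ∎

### 3.4 Parallel forward pass

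Algorithm 1 may spend an iteration on a single block and gain very little. The difficulty is that a model can have almost no room in one direction and still have an acceptable determinant. We therefore set aside part of each point as a *reserve*, which must have room in all directions.

Fix an integer $\ell\ge7$. Give each block an invertible matrix $T$, called its frame, and put $W=(\ell+1)k$. Define

$$
\chi(x,s)=\min\big\{\psi_{\mathcal A}(x')+\psi_{\mathcal B}(s')-\ell k\log(rr')\big\}, \tag{6}
$$

where the minimum is over $x',s'$ and $r,r'>0$ such that

$$rT\in\mathcal E_{\mathcal A}(x-x'),\qquad r'T^{-\top}\in\mathcal E_{\mathcal B}(s-s').$$

**Lemma 3.** *The function $\chi$ is convex, and differentiable at interior points $x,s$. Write $(\hat s,\hat x)=-\nabla\chi(x,s)$, $\kappa=\langle\hat x,\hat s\rangle$ and $\rho=e^{\chi/W}$. Then:*

1. *$\langle\hat s,x\rangle=\langle\hat x,s\rangle=W$ and $\rho\langle x,s\rangle\ge1$.*
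2. *$|\kappa|\le W^2\rho\,(\rho\langle x,s\rangle)^{1/\ell}$.*
3. *For invertible $P\in\mathcal E_{\mathcal A}(x)$ and $Q\in\mathcal E_{\mathcal B}(s)$, the frame $T=P$ gives $\rho\le4\|(P^\top Q)^{-1}\|$.*
4. *If $\kappa<\rho/32$, one MAP call or one change of frame lowers $\chi(x,s)$ by at least $1/64$.*

*Proof.* The function $\chi$ is a partial minimum of a convex problem. Fix a minimizer $(x',s',r,r')$. Holding both reserves fixed gives a differentiable upper bound on $\chi$ that is tight at $(x,s)$. Hence $\chi$ is differentiable, with

$$\hat s=-\nabla\psi_{\mathcal A}(x'),\qquad\hat x=-\nabla\psi_{\mathcal B}(s').$$

(1) Scaling either argument by $\alpha$ subtracts $W\log\alpha$ from $\chi$, which gives the identities. By (3),

$$\psi_{\mathcal A}(x')+\psi_{\mathcal B}(s')\ge-k\log\langle x,s\rangle,\qquad rr'\le\langle x,s\rangle. \tag{7}$$

Together these give $\rho\langle x,s\rangle\ge1$.

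(2) Since $\hat s$ is nonnegative on $\mathcal A$, the representation of $rT$ gives $r\|T^\top\hat s\|\le\langle\hat s,x-x'\rangle\le W$. Similarly, $r'\|T^{-1}\hat x\|\le W$. Thus $|\kappa|\le W^2/(rr')$. The first inequality in (7), inserted into (6), gives $1/(rr')\le\rho(\rho\langle x,s\rangle)^{1/\ell}$.

(3) Put $R=\|(P^\top Q)^{-1}\|$. Then $P^{-\top}/R=Q\,(P^\top Q)^{-1}/R$ belongs to $\mathcal E_{\mathcal B}(s)$. Choose $x'=x/2$, $s'=s/2$, $r=1/2$ and $r'=1/(2R)$. This shows $\chi\le W\log(4R)$.

(4) Let $P,Q$ attain $\psi_{\mathcal A}(x'),\psi_{\mathcal B}(s')$, and define $R$ as above. If $\kappa<R/4$, apply Lemma 2 at $(x',s')$; the reserves remain feasible. Otherwise $4R\le16\kappa<\rho/2$. Since $P\in\mathcal E_{\mathcal A}(x)$ and $Q\in\mathcal E_{\mathcal B}(s)$, part 3 lowers $\chi$ by at least $W\log2$. ∎

Each block also carries a weight. Initially $w_f=1$ for $f\in\mathcal F_0$, and $w_f=W_f^3$ for all other blocks. Let $\nu=\sum_fw_fW_f$, with initial value $\nu_0$. We use the convex potential

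$$
\Psi(x,s)=tg+\sum_fw_fW_f\,\varphi(z_f),\qquad
z_f=\frac{w_f\rho_f}{tW_f},\qquad
\varphi(z)=\log z+\frac{z^\ell}{\ell}.
$$

Choose integers $J=O(\log(\bar m/\zeta))$ and $\ell=O(\log(\bar mJ))$, with $\ell\ge7$, such that

$$2^J\zeta\ge512\nu_0,\qquad e^\ell\ge2^{13}J\nu_0\max_fW_f. \tag{8}$$

This is possible because $\nu_0\le((\ell+1)\bar m)^4$. Put $\gamma=2^{-20}/J$.

> **Algorithm 2.** Start with $t=1$ and the frames $T_f=P$ from (4), using $\Gamma_f=w_fW_f$. Repeat:
> 1. Minimize $\Psi$ over $\mathcal X\times\mathcal S$. Stop if $g\le\zeta$.
> 2. If $tg\le512\nu_0$, double $t$.
> 3. Otherwise, for every block with $\kappa_f<\rho_f/32$, apply Lemma 3(4) and multiply $w_f$ by $e^{\gamma/W_f}$.

App. C shows that each execution of step 3 either updates a factor in $\mathcal F_0$ or lowers $\Psi$ by $\Omega(\sqrt{\nu_0})$. It also shows that $\nu\le2\nu_0$ throughout, which limits the updates of every block. This proves Proposition 1(b).

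### 3.5 Backward pass

The Jacobian formula of Niculae & Martins uses the supports of an exact solution. For rational scores, either forward pass supplies them after finitely many calls.

**Corollary 1.** *Suppose all $\mathbf m_y$ are binary. Suppose also that, for a given integer $q\ge1$, all factor scores lie in $q^{-1}\mathbb Z\cap[-q,q]$. After $O(d_f(m\log(2m)+\log q))$ calls to each factor $f$, problem (1) restricted to the structures found by Algorithm 1 has value $V$. Solving this restricted problem gives an exact solution of (1).*

The proof is a standard rounding argument (App. D). Algorithm 2 gives the same conclusion at the cost in Proposition 1(b), with $L=O(m\log(2m)+\log q)$.

### 3.6 Implementation

In the definition of $\psi$, the matrix may be taken symmetric positive definite. Step 1 of either algorithm is then an explicit convex program with linear and second-order cone constraints. Its objective is built from log-determinants, logarithms and exponentials. Each update stores at most one new vector, so the program has size polynomial in $m$ and $L$.

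These iterations are much heavier than ADMM's averaging step. Our guarantees concern oracle calls and iterations. We do not analyze rounding errors or claim a practical speedup.

## 4 Lower bounds and general convex sums

The linear dependence on $d_f$ is necessary even for an isolated logic factor.

**Proposition 3.** *Let $d\ge2$ and $\epsilon<1/(2d^2)$. Any deterministic algorithm that accesses scores through MAP calls needs at least $d/3$ calls to find an $\epsilon$-solution for some single AtMostOne factor on $d$ variables.*

*Proof.* Give the structure $0$ score zero, and give $e_i$ a score $\theta_i\in\{1,\dots,d\}/d^2$. Then $\mu^\star=\theta$, so an $\epsilon$-solution identifies which of the $d^d$ instances was given. A call has at most $d^2+1$ possible answers. Some instance therefore requires at least $d\log d/\log(d^2+1)\ge d/3$ calls. ∎

The algorithms use only that $\mathcal V$ is a subspace and that $\|\mathbf m_y\|_\infty\le1$. They therefore apply to the problem of Dong et al., stated here after rescaling.

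**Corollary 2.** *Let $\phi_1,\dots,\phi_n$ be convex and 1-Lipschitz, with $\phi_i$ depending on $d_i\ge1$ coordinates. Suppose their sum has a minimizer in the unit ball, and put $m=\sum_id_i$. For $\epsilon\in(0,1]$, a deterministic algorithm finds an $\epsilon$-minimizer using $O(d_i\log(2m/\epsilon))$ value-and-subgradient queries to each $\phi_i$. The bounds of Proposition 1(b) are also attainable, with $L=\log(4m/\epsilon)$.*

*Proof.* Take $h_i=\phi_i-\phi_i(0)$, with its supporting affine functions as structures. Let $\mathcal V$ be the subspace on which all copies of each coordinate agree, and set $\Lambda=1$ and $\zeta=\epsilon$. A minimizer $\lambda^\star$ in the unit ball gives a point $s^\star\in\mathcal S$ with $s_i^\star=(h_i(\lambda_i^\star),\lambda_i^\star,1)\in K_i^*$. The output $s_i=(\tau_i,\lambda_i,1)$ has $\tau_i\ge h_i(\lambda_i)$, so

$$\sum_ih_i(\lambda_i)-\sum_ih_i(\lambda_i^\star)\le\langle x,s\rangle-\langle x,s^\star\rangle\le\epsilon.\qquad∎$$

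In this general setting, $\Omega(m\log(1/\epsilon))$ queries are necessary in total (Dong et al., 2022, Theorem 1.3; see also Nemirovski & Yudin, 1983). The first bound of Corollary 2 is thus optimal up to a constant when $\epsilon\le1/(2m)$.

## 5 Related work

**Splitting methods.** The LP-SparseMAP solver builds on AD³ (Martins et al., 2015) and SparseMAP (Niculae et al., 2018). Strong convexity permits accelerated dual methods with $O(1/\sqrt\epsilon)$ iterations (Beck & Teboulle, 2014). Linear rates are known for ADMM (Hong & Luo, 2017) and Frank–Wolfe splitting (Gidel et al., 2018), with constants depending on error bounds or polytope geometry. In Proposition 1, conditioning enters only through $\log\Lambda^\star$.

**Decomposable convex optimization.** Cutting-plane methods (Vaidya, 1996; Lee et al., 2015) evaluate every component at each step. The closest work is Dong et al. (2022), whose account of interior-point methods is also the basis for that row of Table 1. We take from them the idea of keeping two approximations of each local set, so that either oracle answer makes progress.

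Ghadiri et al. (2024, Theorem 1.14) prove $\sum_iw_iN_i=\widetilde O(\sum_iw_id_i)$ for a weight vector supplied to the algorithm. Corollary 2 gives this for all weight vectors in a single run. For blocks of bounded size, $\widetilde O(\sqrt n)$ iterations were already available from interior-point methods (Lee et al., 2019). Proposition 1(b) combines this dependence on $n$ with near-optimal calls to every block, whatever its size. Sums whose terms involve few variables are also studied in *Two-Sparse Finite-Sum Optimization* (2026).

**Potential functions.** Lemma 1 is a conic form of the inscribed-ellipsoid argument of Tarasov et al. (1988), using the isotropic decompositions of John (1948) and Lewis (1978). Primal-dual potentials go back to Tanabe (1988) and Todd & Ye (1990). Nesterov & Todd (1998) use the inner product of primal and dual barrier gradients to measure centrality. Steep local penalties appear in robust interior-point methods (Lee et al., 2019), and multiplicative reweighting of obstructing coordinates appears in Christiano et al. (2011). The ingredients added here are the test of Lemma 2, the counters inside the potential, and the reserve (6).

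## 6 Conclusions

Up to logarithms, a factor in an arbitrary LP-SparseMAP graph needs no more MAP calls than an isolated factor of the same size needs in the worst case. These calls can be scheduled in a number of iterations that grows as the square root of the number of factors. We do not know whether the exponent four in Proposition 1(b) can be lowered to two, or whether similar guarantees hold with iterations as cheap as those of ADMM.

## References

- Beck, A. and Teboulle, M. (2014). A fast dual proximal gradient algorithm for convex minimization and applications. *Oper. Res. Lett.*
- Christiano, P., Kelner, J., Mądry, A., Spielman, D., and Teng, S.-H. (2011). Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. *STOC*.
- Dong, S., Jiang, H., Lee, Y. T., Padmanabhan, S., and Ye, G. (2022). Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811.
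- Ghadiri, M., Lee, Y. T., Padmanabhan, S., Swartworth, W., Woodruff, D. P., and Ye, G. (2024). Improving the bit complexity of communication for distributed convex optimization. *STOC*; arXiv:2403.19146.
- Gidel, G., Pedregosa, F., and Lacoste-Julien, S. (2018). Frank–Wolfe splitting via augmented Lagrangian method. *AISTATS*.
- Hong, M. and Luo, Z.-Q. (2017). On the linear convergence of the alternating direction method of multipliers. *Math. Program.*
- John, F. (1948). Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*.
- Lee, Y. T., Sidford, A., and Wong, S. C. (2015). A faster cutting plane method and its implications for combinatorial and convex optimization. *FOCS*.
- Lee, Y. T., Song, Z., and Zhang, Q. (2019). Solving empirical risk minimization in the current matrix multiplication time. *COLT*.
- Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. *Studia Math.*
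- Martins, A. F. T., Figueiredo, M., Aguiar, P., Smith, N., and Xing, E. (2015). AD³: Alternating directions dual decomposition for MAP inference in graphical models. *JMLR*.
- Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Nesterov, Y. and Todd, M. J. (1998). Primal-dual interior-point methods for self-scaled cones. *SIAM J. Optim.*
- Niculae, V. and Martins, A. F. T. (2020). LP-SparseMAP: Differentiable relaxed optimization for sparse structured prediction. *ICML*.
- Niculae, V., Martins, A. F. T., Blondel, M., and Cardie, C. (2018). SparseMAP: Differentiable sparse structured inference. *ICML*.
- Tanabe, K. (1988). Centered Newton method for mathematical programming. *System Modelling and Optimization*.
- Tarasov, S., Khachiyan, L., and Erlikh, I. (1988). The method of inscribed ellipsoids. *Soviet Math. Dokl.*
- Todd, M. J. and Ye, Y. (1990). A centered projective algorithm for linear programming. *Math. Oper. Res.*
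- *Two-Sparse Finite-Sum Optimization* (2026). arXiv:2612.06765.
- Vaidya, P. M. (1996). A new algorithm for minimizing convex functions over convex sets. *Math. Program.*

# Supplementary Material

## A From a small gap to a solution

**Proof of Proposition 2.** Write $s_f=(\tau_f,\lambda_f/\Lambda,1)$. Then $\lambda\in\mathcal V$, and $s_f\in K_f^*$ gives $h_f(\lambda_f)\le\Lambda\tau_f$.

Since $\xi\in\mathcal V^\perp$, there is a $\mu$ with $\xi_f=C_f\mu$ for all blocks. In the representation of $x_f$, the weights of the generators of the first kind form a distribution $p_f$. Put $\mathbf r_f=C_f\mu-M_fp_f$. Generators of the second kind have total weight at least $\|\mathbf r_f\|_1$. Summing over blocks gives

$$G(\lambda)-\sum_f\langle\theta_f,p_f\rangle+\Lambda\|\mathbf r\|_1\le\Lambda g=:\delta. \tag{9}$$

This inequality is unaffected by shifting the scores.

For every block, $\langle\theta_f,p_f\rangle\le h_f(\lambda_f^\star)+\langle\lambda_f^\star,M_fp_f\rangle$. For unary block $j$, let $\bar u_j$ be the mean of its distribution. Since $\lambda_j^\star=-\mu_j^\star$, Jensen's inequality shows that the slack in this bound is at least $\frac12(\bar u_j-\mu_j^\star)^2$. Using $\lambda^\star\in\mathcal V$, we obtain

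$$\sum_f\langle\theta_f,p_f\rangle\le V+\|\lambda^\star\|_\infty\|\mathbf r\|_1-\tfrac12\|\bar u-\mu^\star\|^2. \tag{10}$$

As $\Lambda\ge1+\|\lambda^\star\|_\infty$, inequalities (9) and (10) give

$$\big(G(\lambda)-V\big)+\|\mathbf r\|_1+\tfrac12\|\bar u-\mu^\star\|^2\le\delta .$$

All three terms are nonnegative, and $\|\mu-\bar u\|\le\|\mathbf r\|_1$. For $\delta\le\epsilon^2/8$, we conclude that $\|\mu-\mu^\star\|\le\delta+\sqrt{2\delta}\le\epsilon$. ∎

**Comparison with the ADMM dual.** Here $C$, $M$ and $\lambda$ refer to factors only. Let $D$ be diagonal, with entry $\sqrt{\deg(j)}$ for each copy of variable $j$. Put $\widetilde C=D^{-1}C$ and $\widetilde M=D^{-1}M$, so that $\widetilde C^\top\widetilde C=I$. The dual of the separable formulation of Niculae & Martins is

$$
\widetilde G(\tilde\lambda)=\max_p\ \langle\theta,p\rangle-\tfrac12\|\widetilde Mp\|^2+\langle\tilde\lambda,\widetilde Mp\rangle,
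\qquad\widetilde C^\top\tilde\lambda=0 .
$$

Given our multipliers, let $v=C^\top\lambda$ and $\tilde\lambda=\widetilde Cv-D\lambda$. This point is feasible. Moreover,

$$\langle\widetilde Cv,\widetilde Mp\rangle-\tfrac12\|\widetilde Mp\|^2\le\sum_j\max_{u\in[0,1]}\big(v_ju-u^2/2\big).$$

The right side is the contribution of the unary blocks to (2). Hence $\widetilde G(\tilde\lambda)$ is at most our dual value.

Conversely, an optimal $\tilde\lambda^\star$ gives the KKT multipliers $\lambda^\star=D^{-1}(\widetilde C\mu^\star-\tilde\lambda^\star)$. We may therefore take $\Lambda^\star\le2+\|\tilde\lambda^\star\|_\infty$.

## B Local models

**Proof of Lemma 1.** The cone generated by $\mathcal A$ is pointed, because its dual contains the spanning set $\mathcal B$. Hence $\mathcal E_{\mathcal A}(x)$ is compact. An interior point has a representation with all weights positive, so its set contains every sufficiently small matrix. Conversely, an invertible $P\in\mathcal E_{\mathcal A}(x)$ certifies that $x$ is interior.

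Right multiplication by an orthogonal matrix makes $P$ symmetric positive semidefinite without changing $|\det P|$. Convexity of $\psi_{\mathcal A}$ now follows from that of $-\log\det$.

Change coordinates by $P^{-1}$, so that the optimal matrix is $I$, and rescale the vectors in $\mathcal A$ to unit length. First-order optimality gives $\operatorname{tr}P'\le k$ for all $P'\in\mathcal E_{\mathcal A}(x)$. If $I=\sum au_a^\top$ with weights $p_a$, then

$$k=\sum_a\langle a,u_a\rangle\le\sum_ap_a=\operatorname{tr}\sum_ap_aaa^\top\le k.$$

Thus $u_a=p_aa$ and $\sum_ap_aaa^\top=I$.

For $\|\Delta\|\le1$, the weights $p_a(1+\langle a,\Delta\rangle)$ are nonnegative and represent $x+\Delta$. Consequently

$$I+E(\Delta)\in\mathcal E_{\mathcal A}(x+\Delta),\qquad E(\Delta)=\sum_ap_a\langle a,\Delta\rangle aa^\top .$$

We have $\operatorname{tr}E(\Delta)=\langle x,\Delta\rangle$. Also $\|E(\Delta)\|_F\le\|\Delta\|$, since for every matrix $Y$,

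$$
\langle E(\Delta),Y\rangle\le\Big(\sum_ap_a\langle a,\Delta\rangle^2\Big)^{1/2}\Big(\sum_ap_a\|Ya\|^2\Big)^{1/2}=\|\Delta\|\,\|Y\|_F .
$$

For symmetric $E$ with $\|E\|\le1/2$, we have $\log\det(I+E)\ge\operatorname{tr}E-\|E\|_F^2$. Hence, for $\|\Delta\|\le1/2$,

$$\psi_{\mathcal A}(x+\Delta)\le\psi_{\mathcal A}(x)-\langle x,\Delta\rangle+\|\Delta\|^2.$$

Together with convexity, this proves differentiability, with $\hat s=x$ in these coordinates. Monotonicity along the cone shows that $\hat s$ is nonnegative on $\mathcal A$. The identity $\psi_{\mathcal A}(\alpha x)=\psi_{\mathcal A}(x)-k\log\alpha$ gives $\langle\hat s,x\rangle=k$.

Finally, normalize $a_0$ to unit length, so that $\langle x,a_0\rangle\le1/2$. Give it weight $\alpha=1/16$, and represent $x-\alpha a_0$ as above. The enlarged model at $x$ contains

$$I+\alpha a_0a_0^\top+E(-\alpha a_0).$$

The perturbation of $I$ has trace at least $\alpha/2$ and Frobenius norm at most $2\alpha$. The log-determinant is therefore at least $\alpha/2-4\alpha^2=1/64$. ∎

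**Initial models.** Let $\mathbf m_0$ be the answer to the call at zero, and write $d=d_f$ and $\Gamma=\Gamma_f$. Take

$$\mathcal A=\{(1,\mathbf m_0,0)\}\cup\{(0,\pm e_i,1)\},\qquad
\mathcal B=\{(1,0,0)\}\cup\{(1,\pm e_i,1)\}.$$

We have $\mathcal B\subset K^*$ because the shifted scores are nonpositive and $\|\mathbf m_y\|_\infty\le1$. Decompose

$$
x=(1,\mathbf m_0,0)+(0,-\mathbf m_0,\tfrac\Gamma2)+\sum_{i,\pm}\tfrac{\Gamma}{4d}(0,\pm e_i,1),
$$

$$
s=(\Gamma-1)(1,0,0)+\sum_{i,\pm}\tfrac1{2d}(1,\pm e_i,1).
$$

The middle term of $x$ lies in $\operatorname{cone}\mathcal A$, since $\Gamma\ge2d$. For each term in the two sums, take $u_a$ or $v_b$ to be half its weight times $(0,\pm e_i,1)$. For the first terms of $x$ and $s$, take $(1,0,0)$ and $\frac\Gamma2(1,0,0)$ respectively. The resulting matrices have columns

$$
P:\ \ (1,\mathbf m_0,0),\ \ \tfrac\Gamma{4d}(0,e_i,0),\ \ \tfrac\Gamma4(0,0,1);
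\qquad
Q:\ \ \tfrac\Gamma2(1,0,0),\ \ \tfrac1{2d}(0,e_i,0),\ \ \tfrac12(1,0,1).
$$

Thus

$$P^\top Q=\operatorname{diag}\Big(\tfrac\Gamma2,\tfrac{\Gamma}{8d^2},\dots,\tfrac{\Gamma}{8d^2},\tfrac\Gamma8\Big)(I+U),$$

where the only nonzero row of $U$ is its first, $(0,\mathbf m_0/(d\Gamma),1/\Gamma)$. Since $U^2=0$ and $\|U\|\le1$, we have $\|(I+U)^{-1}\|\le2$. This proves (4).

**Existence of minimizers.** The gap is bounded on sublevel sets of $\Phi$. By (12) below, the same holds for $\Psi$. For the initial interior pair $(x^0,s^0)$, orthogonality gives

$$\langle x,s^0\rangle+\langle x^0,s\rangle=\langle x,s\rangle+\langle x^0,s^0\rangle .$$

Hence $x$, $s$ and all their representation weights are bounded on a sublevel set. The objectives are lower semicontinuous in the representation variables, so the minima are attained. The same argument applies to (6). Every point of finite value is interior, which justifies the stationarity conditions in (5).

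## C Analysis of the parallel forward pass

We prove Proposition 1(b). Put

$$\omega_f=\frac{\partial\Psi}{\partial\chi_f}=w_f(1+z_f^\ell).$$

**Effect of one update.** Hold $(x,s)$ fixed, and mark new values by primes. By Lemma 3(4),

$$z'\le z\,e^{-1/(64W)+\gamma/W}\le z\,e^{-1/(128W)}.$$

Since $\ell\le W$,

$$\varphi(z)-\varphi(z')\ge\frac1{128W}+\frac{z^\ell}{\ell}\big(1-e^{-\ell/(128W)}\big)\ge\frac{1+z^\ell}{256W}.$$

Also, $(w'-w)W\le2\gamma w$, and $\varphi(z')\le2(z')^\ell/\ell\le z^\ell$. The update therefore changes $\Psi$ by at most $2\gamma\omega-\omega/256\le-\omega/512$. It raises $\nu$ by at most $2\gamma\omega$.

**Global bounds.** Let $\Sigma$ be the sum of $\omega_f/512$ over all updates so far.

At the initial point, (4) and Lemma 3(3) give $z_f\le64d_f^2/W_f^2\le1$. The gap there is $2\nu_0$, so $\Psi\le3\nu_0$. By (8), there are at most $J$ doublings of $t$. Each lowers every $z_f$, and hence raises $\Psi$ by at most $512\nu_0$. At all times, then,

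$$\Psi\le(3+512J)\nu_0-\Sigma,\qquad\nu\le\nu_0+2^{10}\gamma\Sigma. \tag{11}$$

For a lower bound, put $u_f=tg_f/(w_fW_f)$. Lemma 3(1) gives $z_f\ge1/(u_fW_f^2)$. We have $u/2\ge\log u$ for all $u>0$, and $\log W_f\le J$ by (8). Consequently

$$\Psi\ge\tfrac12tg+\sum_f\frac{w_fW_fz_f^\ell}{\ell}-2J\nu. \tag{12}$$

Combining (11) and (12), with $\gamma J=2^{-20}$, gives

$$(1-2^{-9})\Sigma+\tfrac12tg+\sum_f\frac{w_fW_fz_f^\ell}{\ell}\le517J\nu_0 .$$

It follows that

$$\Sigma\le2^{10}J\nu_0,\qquad\nu\le2\nu_0,\qquad tg\le2^{11}J\nu_0,\qquad z_f^\ell\le2^{10}J\nu_0. \tag{13}$$

By (8), we have $z_f\le e$ and $\rho_fg_f=z_fW_f\,tg_f/w_f\le e^\ell$. Lemma 3(2) now yields

$$|\kappa_f|/t\le e^2W_f^3/w_f. \tag{14}$$

**Calls to each factor.** After $N_f$ updates, $e^{\gamma N_f/W_f}\le w_f\le2\nu_0\le e^\ell$. Therefore

$$N_f\le W_f\ell/\gamma=O(d_fJ\ell^2).$$

Each update uses at most one MAP call.

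**Number of iterations.** At most $J$ iterations double $t$. At most $\sum_{f\in\mathcal F_0}N_f$ update a factor in $\mathcal F_0$. Consider any other iteration that does not stop, and let $\mathcal U$ be its set of updated blocks. The derivation of (5), using Lemma 3(1), gives

$$512\nu_0<tg=\sum_f\big(2\omega_fW_f-\omega_f^2\kappa_f/t\big).$$

If $f\notin\mathcal U$, then $\kappa_f\ge\rho_f/32$, so its term is at most

$$\omega_fW_f\Big(2-\frac{z_f(1+z_f^\ell)}{32}\Big).$$

This is positive only if $1+z_f^\ell<64$, and it is then at most $128w_fW_f$. By (13), these blocks contribute at most $256\nu_0$ in total.

If $f\in\mathcal U$, then $\omega_f\ge w_f\ge W_f^3$. By (14), its term is at most $(2+e^2)\omega_f^2\le10\omega_f^2$. Hence

$$\sum_{f\in\mathcal U}\omega_f\ge\Big(\sum_{f\in\mathcal U}\omega_f^2\Big)^{1/2}\ge5\sqrt{\nu_0}.$$

The iteration thus adds $\Omega(\sqrt{\nu_0})$ to $\Sigma$. By (13), there are $O(J\sqrt{\nu_0})$ such iterations.

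Finally, there are at most $m$ unary blocks, so

$$\sqrt{\nu_0}=O\bigg(\ell^2\Big[\sum_{f\in\mathcal F_0}d_f+\Big(\sum_{f\in\mathcal F\setminus\mathcal F_0}d_f^4\Big)^{1/2}\Big]\bigg).$$

Since $J\ell^2=O(L')$, both bounds follow. ∎

## D Exact solutions

We prove Corollary 1. Let $H=q(2m)^m$. Consider any restriction of (1) to subsets $S$ of the structures, including the full problem.

Suppose the restriction is feasible. Choose an optimum supported on at most $d_f+1$ structures per factor. With these supports fixed, the KKT conditions form a feasible system of linear equations and inequalities in $O(m)$ variables, with coefficients in $\{0,\pm1\}$. By Cramer's rule, it has a solution whose magnitudes and common denominator are at most $H^{O(1)}$. Thus the restriction has multipliers bounded by $H^{O(1)}$, and its value $V_S$ has denominator at most $H^{O(1)}$. In particular, $V_S<V$ implies $V-V_S\ge H^{-O(1)}$.

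If the restriction is infeasible, the minimum of $\sum_{f\in\mathcal F}\|C_f\mu-M_fp_f\|_1$ is the positive value of a linear program with $O(m)$ equations and data in $\{0,\pm1\}$. It is therefore at least $H^{-O(1)}$.

Run the forward pass with $\Lambda=H^c$ and $\zeta=H^{-2c}$, for a sufficiently large absolute constant $c$. Let $S$ be the structures found. Appendix A gives $\|\mathbf r\|_1\le H^{-c}$, so the restriction to $S$ is feasible. Apply (10) with the multipliers of this restriction, and combine it with (9). This gives

$$V\le G(\lambda)\le V_S+H^{-c},$$

and hence $V_S=V$. The call bound follows from $\log(\bar m/\zeta)=O(m\log(2m)+\log q)$. ∎
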